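# Convergence Thresholds of Reweighted Sum-Product on Noisily Observed Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Roosta, Wainwright and Sastry showed that observations strengthen contraction conditions for reweighted sum-product, illustrated the gain on a grid observed in Gaussian noise, and proposed a search for sharper average-case conditions. We determine how much such conditions can achieve in that setting. Our model is an $n$-node square grid with binary variables and independent couplings $\pm\beta$, not all negative. Updates are parallel, with a common edge weight $\rho$. Let $c=\tanh(\beta/\rho)$. At any fixed noise level, the updates converge from all initial messages with high probability if and only if $(4\rho-1)c\le1$. For ordinary sum-product with attractive couplings, and $c>1/3$ outside a countable set, the signal-to-noise threshold for convergence is $(2/k)\log n-\log\log n+O(1)$ for an explicit integer $k$, and their spectral condition attains it. Our main result concerns couplings of both signs, $\rho>1/2$, and a fixed noise level. An attracting fixed point exists almost surely if $(4\rho-1)c^2\le1$. Otherwise, with high probability every fixed point is unstable, and the updates fail to converge from almost every initialization.

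**Keywords:** Markov random fields; belief propagation; reweighted sum-product; convergence thresholds; frustration.

## 1 Introduction

Denoising a signal on a grid requires the marginals of a Markov random field with many short cycles. The sum-product algorithm and its reweighted versions [2, 3] approximate these marginals by local updates, which need not converge. Tatikonda and Jordan [4], Ihler et al. [5], and Mooij and Kappen [6] gave sufficient conditions for the ordinary algorithm, the last of these allowing for local evidence. Roosta, Wainwright and Sastry [1] gave a spectral condition that covers both edge weights and observations. On a noisy 100-node grid, it improves markedly as the noise decreases. They regarded their conditions as conservative, and suggested requiring contraction only on average.

Less is known about failure. Heskes [7] showed that stable fixed points are local minima of the Bethe free energy, and Watanabe and Fukumizu [8] related the Hessian of this function to the linearized updates. Watanabe [9] constructed Gaussian models in which a local minimum is unstable under every damping. For the spatially periodic message equations of the fully frustrated grid, Tindall et al. [10] found a single fixed point, which becomes unstable at $\tanh\beta=1/\sqrt3$. On grids with random signs and no observations, Domínguez et al. [11] observed numerically that convergence stops near the same value. Lage-Castellanos et al. [12] connected the magnetized fixed points seen in simulations with rare regions of low frustration. These works do not control all fixed points of a random instance.

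In this paper, we prove three sharp thresholds for the observation model of [1]. Theorem 2 shows that observations of fixed quality do not move the threshold for global convergence. Theorem 3 finds the signal-to-noise ratio that ordinary sum-product needs beyond that threshold when the couplings are attractive. Outside a countable set of interaction strengths, the condition of [1] is optimal up to an additive constant in this ratio. Both proofs use rare regions, an idea due to Griffiths [13] and akin to trapping sets in coding [14].

The main result, Theorem 4, treats couplings of both signs and weights $\rho>1/2$. For ordinary sum-product at any fixed noise level, it shows that stable fixed points disappear on large grids exactly at $\tanh\beta=1/\sqrt3$. There are exponentially many fixed points in this regime, and two ingredients handle them simultaneously. An inequality for frustrated squares pins down every fixed point on a suitable patch. A resolvent estimate then shows that the rest of the grid cannot stabilize the patch.

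Section 2 sets up the model and the updates. Section 3 treats convergence, Section 4 treats stability, and Section 5 discusses the scope of the results. Two longer proofs are in the appendices.

## 2 Background

### 2.1 Noisily observed grids

Let $G=(V,E)$ be a $\sqrt n\times\sqrt n$ box in $\mathbb Z^2$, with neighborhoods $N(s)$ and degrees $d_s\ge2$. Fix $\beta>0$ and $p\in[0,1)$. The couplings are $\theta_{st}=\beta\omega_{st}$, where the signs $\omega_{st}$ are independent and equal $-1$ with probability $p$. A signal $X\in\{-1,1\}^V$ is drawn with probability proportional to $\exp(\sum\theta_{st}x_sx_t)$, and each $X_s$ is observed in independent $N(0,\sigma^2)$ noise. The experiment in [1, Section 5.1] is the case $p=0$.

Write $\nu=1/\sigma^2\in(0,\infty)$ for the signal-to-noise ratio. The posterior is an Ising model with the same couplings and with node potentials $\theta_s$. Given the couplings and $X$, these potentials are independent, and

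$$\theta_s\sim N(\nu X_s,\nu).\tag{1}$$

We identify a set $S\subset\mathbb Z^2$ with its induced subgraph, and write $d_s^S$ for its degrees and $\partial S$ for its outer vertex boundary. The letter $C$ denotes positive constants that may change from line to line. They may depend on the fixed parameters, but not on $n$ or on a fixed point. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 Sum-product updates

Fix $\rho\in(0,1]$, and put

$$c=\tanh(\beta/\rho),\qquad \kappa=4\rho-1,\qquad f(u)=\operatorname{arctanh}(c\tanh u).$$

The function $f$ is odd, increasing, concave on $[0,\infty)$, and bounded by $\beta/\rho$. Also $f'\le c$, with equality only at zero. Let $z_{t\to s}$ be half the log ratio of a message. The parallel reweighted update [2] is $z\leftarrow F(z)$, where

$$F_{t\to s}(z)=\omega_{st}f(u_{t\to s}),\qquad u_{t\to s}=y_t-z_{s\to t},\qquad y_t=\theta_t+\rho\sum_{v\in N(t)}z_{v\to t}.\tag{2}$$

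Ordinary sum-product is the case $\rho=1$. The reverse message has coefficient $\rho-1$, as in [2] and in the homogeneous recursion (6) of [1]. Equations (2) and (12) of [1] print this coefficient differently.

For real $a,b$, the equations

$$P(a,b)=f(a-P(b,a)),\qquad P(b,a)=f(b-P(a,b))$$

have a unique solution, because $P\mapsto f(a-f(b-P))$ is an increasing contraction. The function $P$ is smooth, Lipschitz, odd in $(a,b)$, increasing in $a$, and decreasing in $b$. Through $z_{t\to s}=P(\omega_{st}y_t,y_s)$, fixed points of $F$ correspond bijectively to solutions of

$$\Psi_s(y):=y_s-\rho\sum_{t\in N(s)}P(\omega_{st}y_t,y_s)=\theta_s\qquad(s\in V).\tag{3}$$

Note that $|\Psi_s(y)-y_s|\le4\beta$.

### 2.3 Linearization

At a fixed point, define $r_{st}=\omega_{st}\sqrt{f'(u_{s\to t})f'(u_{t\to s})}\in[-c,c]$. For complex $|\lambda|>c$, let $Q(\lambda)$ be the matrix indexed by $V$ whose nonzero entries are

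$$Q_{ss}=1+\rho\sum_{t\in N(s)}\frac{r_{st}^2}{\lambda^2-r_{st}^2},\qquad Q_{st}=-\frac{\rho\lambda r_{st}}{\lambda^2-r_{st}^2}\quad(t\in N(s)).\tag{4}$$

The following is a reweighted form of the calculation in [8].

**Lemma 1.** *A number $|\lambda|>c$ is an eigenvalue of the Jacobian $DF$ at a fixed point if and only if $Q(\lambda)$ is singular.*

*Proof.* The two-spin distribution proportional to

$$\exp(\theta_{st}x_sx_t/\rho+u_{s\to t}x_s+u_{t\to s}x_t)\tag{5}$$

has means $\tanh y_s$ and $\tanh y_t$. Differentiating the first mean in $u_{t\to s}$ shows that its covariance is $\omega_{st}f'(u_{t\to s})/\cosh^2y_s$. The same holds with $s$ and $t$ exchanged, so $r_{st}$ is its correlation coefficient. In the coordinates $\xi_{t\to s}=dz_{t\to s}/\cosh y_s$, the eigenvalue equation therefore reads

$$\lambda\xi_{t\to s}=r_{st}(w_t-\xi_{s\to t}),\qquad w_t=\rho\sum_{v\in N(t)}\xi_{v\to t}.$$

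The two equations on an edge are equivalent to $\xi_{t\to s}=(\lambda r_{st}w_t-r_{st}^2w_s)/(\lambda^2-r_{st}^2)$ and its reverse. The definition of $w$ then becomes $Q(\lambda)w=0$, and $w=0$ exactly when $\xi=0$. □

## 3 Convergence Analysis

### 3.1 Convergence at a fixed noise level

We begin with convergence from arbitrary initial messages.

**Theorem 2.** *Fix $\beta>0$, $\rho\in(0,1]$, $p\in[0,1)$ and $\nu>0$.*

*(a) If $\kappa c\le1$, then for all signs and observations the updates converge to a unique fixed point from every initialization.*

*(b) If $\kappa c>1$, then for large $n$, with probability at least $1-e^{-n/C}$, the updates have at least $2^{n/C}$ fixed points and an orbit of period two.*

**Remarks:** Without observations, the row sum condition of [1] on the grid is $(1+2\rho)c<1$. Part (a) is an elementary improvement of this to the threshold of their homogeneous recursion. Part (b) shows that nothing further is possible. Beyond this threshold, any sufficient condition for global convergence holds with exponentially small probability, however it uses the observations.

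**Proof of Theorem 2:** (a) At node $t$, the linear map from incoming messages to the fields $u_{t\to s}$ is $\rho\mathbf 1\mathbf 1^T-I$. Its Euclidean norm is at most $\max(1,\kappa)$. Since $|f(u)-f(v)|<c|u-v|$ for $u\ne v$, the map $F$ strictly decreases Euclidean distances. It takes values in a compact cube. Edelstein's theorem [16] states that the iterates of such a map on a compact space converge to its unique fixed point.

(b) Let $\Psi^S$ be the map (3) for a box $S$ with positive couplings. Its derivative at zero is $I+\rho(c^2D-cA)/(1-c^2)$, where $D$ and $A$ are the degree and adjacency matrices. As $S$ grows, the Rayleigh quotient of the constant vector tends to $1-4\rho c/(1+c)<0$. Fix $S$ so that this quotient is negative. By Perron–Frobenius, there is a positive eigenvector with negative eigenvalue. A small multiple $v$ of it satisfies $\Psi^S_s(v)\le-2\eta$ for all $s$, for some $\eta>0$.

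Call a translate of $S$ a *trap* if all couplings touching it are positive and

$$\theta_t\ge h\quad(t\in\partial S),\qquad |\theta_s+\beta(4-d_s^S)|\le\eta/2\quad(s\in S),$$

where $h$ is a large constant. Place $n/C$ disjoint translates of $S\cup\partial S$ in the grid. Apply a Chernoff bound to the signs, and another to the potentials given the signs and $X$. With probability at least $1-e^{-n/C}$, at least $n/C$ of these translates are traps.

Assign a sign to each trap. On a positive trap, restrict $y_s$ to $[v_s,\,v_s+|\theta_s|+4\beta+1]$, and on a negative trap use the reflected interval. Elsewhere require $|y_s-\theta_s|\le4\beta+1$. On this product of intervals, each message entering a trap lies between $f(h-4\beta-1-\beta/\rho)$ and $\beta/\rho$. For large $h$, it follows that $\Psi_s(y)-\theta_s$ is within $\eta$ of $\Psi_s^S(y)$ on each trap.

The map $\Psi^S$ is odd, and $\Psi_s^S$ is nonincreasing in $y_t$ for $t\neq s$. Hence, for every $s\in V$, the function $\Psi_s-\theta_s$ is negative on the lower face for $y_s$ and positive on the upper face. The Poincaré–Miranda theorem gives a solution of (3). Different assignments give different solutions.

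Finally, take two distinct fixed points. Use the first on edges leaving even nodes and the second on edges leaving odd nodes. One update exchanges their roles, so this orbit has period two. □

### 3.2 The signal-to-noise ratio needed for convergence

We now take $\rho=1$ and $p=0$, and allow $\nu$ to grow with $n$. Let $B_S$ be the non-backtracking matrix of $S$, defined by $(B_Sz)_{t\to s}=\sum_{v\in N(t)\cap S\setminus s}z_{v\to t}$. Write rad for the spectral radius. Theorem 2 of [1] guarantees convergence when $\operatorname{rad}(M)<1$, where $M$ is obtained from $B_V$ by multiplying row $t\to s$ by

$$f'\big((|\theta_t|-(d_t-1)\beta)_+\big).$$

Define

$$b_j=\max_{S\subset\mathbb Z^2,\ |S|\le j}\operatorname{rad}(B_S),\qquad k=\min\{j:cb_j>1\},\qquad q(\nu)=\nu^{-1/2}e^{-\nu/2}.$$

The integer $k$ is finite for $c>1/3$. Indeed, consider the box in the preceding proof, with zero potentials and messages. Its matrix $Q(1)$ has a negative eigenvalue, while $Q(\lambda)\to I$ as $\lambda\to\infty$. Lemma 1 then gives an eigenvalue of $cB_S$ above one.

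**Theorem 3.** *Let $\rho=1$, $p=0$ and $c>1/3$, and suppose that $\nu\ge\nu_0$ for a fixed $\nu_0>0$. For large $n$, the following hold with $C=C(\beta,\nu_0)$.*

*(a) With probability at least $1-\exp(-nq(\nu)^k/C)$, the updates started from uniform messages do not converge.*

*(b) If $cb_{k-1}\ne1$, then $\operatorname{rad}(M)<1$ with probability at least $1-Cnq(\nu)^k$.*

**Remarks:** Suppose $cb_{k-1}\neq1$, and put

$$\nu^*=\frac2k\log n-\log\log n.$$

If $\nu-\nu^*\to-\infty$, the algorithm fails with high probability. If $\nu-\nu^*\to+\infty$, the condition of [1] certifies convergence with high probability. Thus no other condition can save more than a bounded amount of signal-to-noise ratio, even one that concerns only the uniform initialization. For example, $b_5=1$, while the $2\times3$ block gives $b_6\approx1.353$, the real root of $b^3-b^2+b-2$. Hence $k=6$ when $c\ge0.74$.

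**Proof of Theorem 3:** By (1), on any fixed bounded interval the conditional density of $\theta_s$ lies between $q(\nu)/C$ and $Cq(\nu)$.

(a) Take $|S|=k$ with $b=\operatorname{rad}(B_S)>1/c$. By minimality, $S$ is connected and has no leaves, since deleting a leaf preserves the nonzero spectrum of $B_S$. It is not a cycle, so $B_S$ is irreducible [15]. Let $\chi_s=\pm1$ denote parity, and consider the event

$$\chi_t\theta_t\ge h\quad(t\in\partial S),\qquad |\theta_s-\chi_s\beta(4-d_s^S)|\le\eta\quad(s\in S).\tag{6}$$

For $h$ large in terms of $\eta$, the messages inside $S$, started from $z^0=0$, obey

$$z^1_{s\to t}=f(\theta_s),\qquad z^{j+1}=f(B_Sz^j+g^j),\qquad \|g^j\|_\infty\le5\eta\quad(j\ge1).$$

First consider this recursion with $\eta=0$. The cyclic classes of $B_S$ partition the directed edges, and the messages on each class are computed from those on the preceding class alone. All edges in a class have tails of the same parity. The top row of $S$ contains two adjacent nodes, both of degree less than four. Hence $z^1$ is nonnegative and nonzero on one class, and nonpositive and nonzero on another. The power of $B_S$ given by its period is primitive on each class. So at some time $j_0$, the messages are strictly positive on one class and strictly negative on another.

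Let $v>0$ be a Perron vector of $B_S$. Scale it so that these messages exceed $v$ in magnitude and $f(bv)>v$ entrywise, which is possible because $cb>1$. For small $\eta>0$, the inequalities at time $j_0$ persist, and $f(bv-5\eta)\ge v$. The bounds $z\ge v$ and $z\le-v$ then pass from class to class forever. Each message in $S$ satisfies each bound infinitely often, so it does not converge.

Condition on the signal and observations outside $S\cup\partial S$. The probability that $X=\chi$ on $\partial S$ is at least $1/C$, so (6) has conditional probability at least $q(\nu)^k/C$. Using $n/C$ disjoint translates proves (a).

(b) Call $s$ weak if $|\theta_s|\le h$, for a constant $h$ chosen below. By a union bound, with probability at least $1-Cnq(\nu)^k$ every connected set of weak nodes has fewer than $k$ elements. Let $M_0$ retain the rows of $cB_V$ whose tails are weak. Then $M\le M_0+f'(h-3\beta)B_V$ entrywise. Counting non-backtracking walks gives

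$$\|M_0^j\|_\infty\le9c^j\max_{|S|<k}\|B_S^{j-2}\|_\infty.$$

Since $cb_{k-1}<1$, this is below $1/2$ for some $j$ depending only on $\beta$. Taking $h$ large now gives $\|M^j\|_\infty<1$. □

## 4 Stability for Frustrated Models

### 4.1 Stability theorem and some consequences

Theorem 2 leaves open whether a well-chosen initialization lies in the basin of an attracting fixed point. Throughout this section $\rho\in(1/2,1]$. Define

$$R=c\sqrt\kappa>c,\qquad \lambda_*=c\Big(\sqrt2\,\rho+i\sqrt{1-2(1-\rho)^2}\Big).$$

Then $|\lambda_*|=R$ and $\operatorname{Im}\lambda_*>0$.

**Theorem 4.** *Fix $\beta>0$, $\rho\in(1/2,1]$, $p\in(0,1)$ and $\nu>0$.*

*(a) If $R\le1$, then for every $n$ there is almost surely a fixed point with $\operatorname{rad}(DF)<1$.*

*(b) Whatever the value of $R$, for each $\delta>0$ the following holds with high probability: at every fixed point, $DF$ has an eigenvalue within $\delta$ of $\lambda_*$.*

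Part (b) is a lower bound on the local contraction factor that is independent of the noise level. It has the following consequences.

**Corollary 5.** *Under the assumptions of Theorem 4, the following hold with high probability.*

*(a) If $(4\rho-1)c^2>1$, every fixed point is linearly unstable, and the initial messages from which the updates converge form a Lebesgue null set.*

*(b) If $\sqrt2\rho c>1$, every fixed point is linearly unstable for the damped update $z\leftarrow(1-\tau)z+\tau F(z)$, for all $\tau\in(0,1]$.*

*Proof.* Instability follows from $|\lambda_*|>1$ in (a), and from $\operatorname{Re}\lambda_*>1$ in (b). At every $z$,

$$|\det DF|=\prod_{t\to s}f'(u_{t\to s})\prod_s|\rho d_s-1|\ne0.$$

For a $C^1$ map with everywhere nonsingular derivative, the points whose orbits converge to a linearly unstable fixed point form a null set [17, Theorem 2]. □

For ordinary sum-product, global convergence is thus lost above $\tanh\beta=1/3$, and stable fixed points are lost above $1/\sqrt3$. Above $1/\sqrt2$, damping cannot restore linear stability.

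### 4.2 Proof of Theorem 4(a)

Put $H(\lambda)=(\lambda-c^2/\lambda)Q(\lambda)$. Let $A_r$ be the adjacency matrix with weights $r_{st}$. For $e=(s,t)$, let $\Pi_e^\pm$ be the orthogonal projection onto $\mathbf e_s\pm\mathbf e_t$. Then

$$Q=I-\rho\sum_{e,\pm}\frac{\pm r_e}{\lambda\pm r_e}\Pi_e^\pm .$$

The identity $(\lambda-\frac{c^2}\lambda)\frac r{\lambda+r}=r-\frac{c^2}\lambda+\frac{c^2-r^2}{\lambda+r}$ gives

$$H(\lambda)=\Big(\lambda+\frac{R^2}\lambda\Big)I-\rho A_r-\rho\sum_{e,\pm}\frac{c^2-r_e^2}{\lambda\pm r_e}\Pi_e^\pm-\frac{\rho c^2}\lambda\operatorname{diag}(4-d_s).\tag{7}$$

Define $\Delta_s=4c^2-\sum_{t\in N(s)}r_{st}^2\ge0$ and $\operatorname{Im}H=(H-H^*)/2i$. For $\operatorname{Im}\lambda>0$, equation (7) yields

$$\operatorname{Im}H(\lambda)\succeq\operatorname{Im}\lambda\left[\Big(1-\frac{R^2}{|\lambda|^2}\Big)I+\frac{\rho\operatorname{diag}(\Delta_s)}{(|\lambda|+c)^2}\right].\tag{8}$$

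This is a weighted analogue of the Kotani–Sunada bound on non-real non-backtracking eigenvalues [15].

Since $f'(u)\le c(1-(1-c^2)\tanh^2u)$, both fields $u$ on an edge satisfy $c^2-r_e^2\ge c^2(1-c^2)\tanh^2u$. Together with (2), this shows that when $\Delta_s$ is below a small constant,

$$d_s=4\quad\text{and}\quad|\theta_s|\le C\sqrt{\Delta_s}.\tag{9}$$

Almost surely no $\theta_s$ vanishes, so every $\Delta_s$ is positive at every fixed point. By (8) and Lemma 1, no fixed point has a non-real eigenvalue with $|\lambda|\ge R$.

To exclude real eigenvalues we minimize the reweighted free energy. Let $J_{st}(m_s,m_t)$ be the Legendre transform, in the two fields, of the log partition function of (5). Let $J'=\operatorname{arctanh}$, and set

$$\Phi(m)=\rho\sum_{(s,t)\in E}J_{st}(m_s,m_t)+\sum_s\big[(1-\rho d_s)J(m_s)-\theta_sm_s\big].$$

With $m_s=\tanh y_s$, we have $\partial_s\Phi=\Psi_s(y)-\theta_s$. This has the sign of $y_s$ when $|y_s|$ is large, so $\Phi$ has an interior minimum on a sufficiently large compact cube in $(-1,1)^V$. This minimum is a fixed point.

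The Hessian of $J_{st}$ is the inverse covariance matrix of (5). Multiplying $\nabla^2\Phi$ on both sides by $\operatorname{diag}(1/\cosh y_s)$ therefore gives $Q(1)$. By Sard's theorem, $(\theta_s)$ is almost surely a regular value of $\Psi$, so $Q(1)\succ0$ at the minimum. By (7), $H(\lambda)$ is nondecreasing for real $\lambda\ge R$, so it is positive definite for $\lambda\ge1$. Finally, $Q(-\lambda)$ is conjugate to $Q(\lambda)$ by the diagonal matrix of parities, which excludes $\lambda\le-1$. □

### 4.3 A frustrated patch

A four-cycle is *frustrated* if the product of its signs is $-1$. Define

$$\Gamma(a,b)=aP(b,a)+bP(a,b).$$

At a fixed point, $y_sz_{t\to s}+y_tz_{s\to t}=\Gamma(y_s,\omega_{st}y_t)$.

**Lemma 6.** *For every $c\in(0,1)$ there is $\delta_c\in(0,1/2)$ such that, on a frustrated four-cycle,*

$$\sum_{(s,t)}\Gamma(y_s,\omega_{st}y_t)\le\big(\tfrac12-\delta_c\big)\|y\|_2^2\qquad\text{for all }y\in\mathbb R^4.$$

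The proof is in Appendix A.

**Proposition 7.** *Suppose that a finite graph with couplings $\pm\beta$ is an edge-disjoint union of frustrated four-cycles, with each node in at most two of them. For node potentials $g$, every fixed point satisfies $\|y\|_2\le\|g\|_2/(2\delta_c)$. In particular, $z=0$ is the only fixed point when $g=0$.*

*Proof.* Multiply (3) by $y_s$ and sum over $s$. By Lemma 6,

$$\|y\|^2-\langle g,y\rangle=\rho\sum_{(s,t)}\Gamma(y_s,\omega_{st}y_t)\le(1-2\delta_c)\|y\|^2 .$$

The Cauchy–Schwarz inequality finishes the proof. □

This proves the uniqueness found in [10] without any periodicity assumption on the messages.

Our patch $S_L$ is the union of the unit squares with lower left corners $(i+j,i-j)$, for $0\le i,j<L$. These squares partition the edges of the induced subgraph. It has $2L(L+1)$ nodes, of which $4L$ have degree two and the rest have degree four. We give it Villain's signs [18]: horizontal edges are positive, and vertical edges in column $i$ have sign $(-1)^i$. Every square is then frustrated. Let $A$ and $D$ be the signed adjacency and degree matrices. At $z=0$ with zero potentials, the matrix $H$ of the patch is given by

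$$\lambda H_L(\lambda)=\lambda^2I-\rho c\lambda A+c^2(\rho D-I).$$

**Lemma 8.** *There are numbers $\lambda_L\to\lambda_*$ such that, for large $L$, $\det H_L(\lambda_L)=0$ and $R-L^{-1/2}\le|\lambda_L|\le R$.*

*Proof.* The signed adjacency matrix of a frustrated square has square $2I$. Hence for a unit vector $w$, the numbers $a=w^*Aw$ and $d=w^*Dw\le4$ satisfy $|a|\le d/\sqrt2$. Each root of $\det(\lambda H_L)$ solves

$$\lambda^2-\rho ca\lambda+c^2(\rho d-1)=0$$

for some such pair. A non-real root has $|\lambda|^2=c^2(\rho d-1)\le R^2$. A real root with $x=|\lambda|/c>1$ would give $0<x^2-1\le\rho d(x/\sqrt2-1)$, and hence $x^2-2\sqrt2x+3\le0$, which is impossible. So all roots have modulus at most $R$.

The product of the $2|S_L|$ roots is $R^{2|S_L|}((2\rho-1)/\kappa)^{4L}$. Thus $\sum\log(R/|\lambda|)=O(L)$, and only $O(L^{3/2})$ roots have modulus below $R-L^{-1/2}$.

The roots are the eigenvalues of

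$$\begin{pmatrix}\rho cA&-c^2(\rho D-I)\\ I&0\end{pmatrix}.$$

Replacing $D$ by $4I$ is a bounded perturbation of rank $4L$, so it changes the trace of each fixed power by $O(L)$. The new eigenvalues solve $\lambda^2-\rho ca\lambda+R^2=0$ for $a$ in the spectrum of $A$, and they lie on the circle $|\lambda|=R$. Real parts of polynomials are dense in the continuous functions on this circle. Consequently, the averages of any continuous function over the two spectra differ by $o(1)$.

The infinite signed lattice has an eigenvector depending only on column parity, with eigenvalue $2\sqrt2$. Its restriction to an $m\times m$ box has Rayleigh quotient $2\sqrt2-O(1/m)$. For fixed $m$, the patch contains $\Omega(L^2)$ disjoint, nonadjacent such boxes. By the min–max principle, every neighborhood of $2\sqrt2$ contains $\Omega(L^2)$ eigenvalues of $A$. The value $a=2\sqrt2$ corresponds to $\lambda_*$. Every neighborhood of $\lambda_*$ therefore contains $\Omega(L^2)$ roots, and the lemma follows. □

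The grid contains near-copies of this patch, surrounded by strong observations. This alone does not prove Theorem 4(b), because $DF$ is not normal and a weak coupling to a very large exterior could move its eigenvalues. Appendix B rules this out.

## 5 Discussion

On a large square grid, Gaussian observations of fixed quality do not move the threshold for global convergence. For mixed signs and $\rho>1/2$, the threshold for the existence of a stable fixed point is also independent of the noise level. For ordinary sum-product with attractive couplings, the spectral condition of [1] generically has the optimal signal-to-noise threshold.

These results are asymptotic, and the regions responsible for failure can be extremely rare. They do not contradict the gains reported in [1] on small grids, and they do not exclude convergence on most edges. Theorem 4(b) uses the randomness of the observations, so it does not cover the zero-field model simulated in [11]. We also leave open the exact stability threshold under damping, for which Corollary 5(b) gives only an upper bound.

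## A Proof of Lemma 6

Let $T=\frac12\|y\|^2-\sum\Gamma(y_s,\omega_{st}y_t)$. Since $P$ is bounded, $T/\|y\|^2\to1/2$ at infinity. Near zero,

$$\Gamma(a,b)=\frac{2cab-c^2(a^2+b^2)}{1-c^2}+o(a^2+b^2).$$

The signed adjacency matrix has norm $\sqrt2$, so the lower limit of $T/\|y\|^2$ at zero is at least $(1-2\sqrt2c+3c^2)/(2-2c^2)>0$. By compactness, it suffices to prove that $T>0$ for $y\ne0$.

We use only that $f$ is a smooth, odd, increasing contraction that is concave on $[0,\infty)$. These properties survive replacing $f(u)$ by $f(au)/a$, so any one positive argument may be scaled to one.

**Bounds for one edge.** Put $\varphi(a)=P(a,a)$. Since $\varphi(u+f(u))=f(u)$, the function $\varphi$ is odd, increasing, and concave on $[0,\infty)$, with $\varphi(a)<a/2$ for $a>0$.

Let $a\ge b\ge0$, and abbreviate $P=P(a,b)$ and $\bar P=P(b,a)$. Monotonicity gives $P\ge\varphi(a)\geq\varphi(b)\ge\bar P$. With $t=P-\bar P$, we have $P=\varphi(a+t)$ and $\bar P=\varphi(b-t)$. The sum of these two expressions is nonincreasing in $t\ge0$, so $P+\bar P\le\varphi(a)+\varphi(b)$. Since $\Gamma=a(P+\bar P)-(a-b)P$, we obtain, by symmetry for all $a,b\ge0$,

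$$\Gamma(a,b)\le a\varphi(b)+b\varphi(a).\tag{10}$$

Write $\mu=\varphi(1)$ and $\gamma=\mu/(1-\mu)<1$. Since $f(1-\mu)=\mu$, concavity gives

$$f(u)\ge\min(\gamma u,\mu)\quad(u\ge0),\qquad f(u)\le\gamma u\quad(u\ge1-\mu).\tag{11}$$

We claim that

$$\Gamma(1,b)\le b-(1-b)\mu+(1-\gamma)(\mu-b)_+\qquad(0\le b\le1).\tag{12}$$

The right side equals $b^2-(\gamma-b)(\mu-b)$ for $b\le\mu$, and is at least $b^2$ for $b\ge\mu$.

If $b\ge P$, then $P+\bar P\le b$ and $P\ge\mu$ give (12). Otherwise put $w=P-b\ge(\mu-b)_+$. Then $\Gamma=bP-f(w)$ and $P\le\gamma(1+f(w))$, whence $b\le\gamma$. If $f(w)\ge\mu$, then $\Gamma\le b\gamma-(1-b\gamma)\mu\le b-(1-b)\mu$. If $f(w)<\mu$, then (11) gives $\Gamma\le b^2-(\gamma-b)w$. Both bounds imply (12).

Define $\Lambda(a,b)=\frac12(a^2+b^2)-\Gamma(a,b)-a\varphi(a)$. For all $a,b\ge0$,

$$\Lambda(a,b)\ge\tfrac8{25}(a-b)^2-b\varphi(a).\tag{13}$$

For $a\le b$ this follows from $\Gamma\le ab$. For $a=1>b$ it follows from (12), together with $(\mu-b)_+\le\mu(1-b)^2$ and $\mu(1-\gamma)\le9/50$. The last inequality is $100\mu^2-59\mu+9\ge0$, whose discriminant is negative.

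**Splitting the square.** Reversing the sign of $y_s$ and of both edges at $s$ preserves $T$, so assume $y\ge0$. A negative edge with endpoint values $b,d$ contributes

$$\Gamma(b,-d)=-bN-dN',\qquad N=f(d+N')\ge0,\quad N'=f(b+N)\ge0.$$

If three edges are negative, then $T>0$ by (10) and $\varphi(a)<a/2$. Otherwise exactly one edge is negative. Let the values along the positive path be $b,a,a',d$. Applying (10) to the middle edge gives

$$T\ge\underbrace{\Lambda(a,b)+bN}_{T_1}+\underbrace{\Lambda(a',d)+dN'}_{T_2}+(a-a')(\varphi(a)-\varphi(a')).\tag{14}$$

The last term is nonnegative. We show that $T_1>0$ unless $a=b=0$ or

$$a>b>\varphi(a)>\tfrac5{16}a\quad\text{and}\quad N<\varphi(a)\le N'.\tag{15}$$

Put $\zeta=\varphi(b)$. For $b>0$ we have $N'\ge\zeta$, and so $N\ge f(\zeta)\ge\zeta^2/(b-\zeta)$. With $t=2\zeta/b<1$, this gives

$$\frac{b^2}4+bN-3\zeta^2\ge\frac{b^2(1-t)^2(3t+2)}{4(2-t)}>0.\tag{16}$$

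For $b=0$ the left side is zero.

*Case 1: $a\le b$ and $b>0$.* By (10), (16) and $\varphi(a)\le\zeta$, we have $T_1>\frac12(a-2\zeta)^2+\frac14(b-2\zeta)^2$.

In the remaining cases $a>b$, and we scale so that $a=1$. By (11) and $N\ge f(N')$,

$$N'\ge\mu\ \Rightarrow\ N\ge\gamma\mu;\qquad N'<\mu\ \Rightarrow\ N\ge\frac{\gamma^2b}{1-\gamma^2}\ \text{ and }\ b<1-\gamma.\tag{17}$$

The second implication comes from $\mu>N'\ge\gamma(b+N)$ and $N\ge\gamma N'$.

*Case 2: $\mu\le5/16$.* By (10) and (16),

$$T_1\ge\tfrac12-\mu+(3\zeta^2-\zeta)+(\tfrac14b^2-b\mu)\ge\tfrac5{12}-\mu-\mu^2>0.$$

*Case 3: $b\le\mu$.* By (12), $T_1\ge\frac12-\mu-\frac12b^2+bN$. If $\gamma^2<1/3$, then $\mu<0.37$ and this is positive. Otherwise (17) gives $N\ge b/2$, and it is again positive.

Now assume $b>\mu>5/16$, so that $\gamma>5/11$. By (10) and (12),

$$T_1\ge\tfrac12(1-b)^2-b(\mu-N)+(b-2\mu)_+.\tag{18}$$

*Case 4: $N\ge\mu$.* The right side of (18) is positive.

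*Case 5: $N'<\mu$.* By (17), $T_1\ge g(b):=\frac12(1-b)^2-b\mu+b^2\gamma^2/(1-\gamma^2)$, and $b<1-\gamma$. The function $g$ is convex, with $g'(1-\gamma)=2\gamma\mu-\gamma-\mu<0$. Since $\gamma>5/11$,

$$T_1\ge g(1-\gamma)=\mu\big[\tfrac12\gamma(1+\gamma)-(1-\gamma)^2\big]>0.$$

Only (15) remains. The same analysis applies to $T_2$, so by symmetry it suffices to prove $T>0$ under (15).

**The remaining configuration.** Keep $a=1$, and put $\epsilon=1-2\mu$ and $\eta=\mu-N$. By (17), $0<\eta\le\gamma\epsilon$ and $N+N'\ge\gamma$. The right side of (18) is smallest at $b=2\mu$. Combining this with (13), (14) and $N'\ge\mu$ gives

$$T\ge\tfrac12\epsilon^2-(1-\epsilon)\eta+Z,\qquad Z=\tfrac8{25}\alpha^2+(1-\alpha)(\mu-\varphi(a')),\qquad\alpha=a'-d.$$

Let $a_0=d+N+N'$. Then $\varphi(a_0)=N<\mu$, so $a_0<1$.

If $a'\le a_0$, then $Z\ge\frac8{25}\alpha^2+(1-\alpha)\eta\ge\eta-\eta^2$. Hence $T\ge\frac12\epsilon^2+\eta(\epsilon-\eta)>0$.

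If $a'>a_0$, we claim that $Z>\frac8{25}\gamma^2$. For $a'\le1$, this follows from $\gamma<\alpha\le1$. For $a'>1$, concavity gives $\varphi(a')\le\mu a'$, and so

$$Z\ge\tfrac8{25}(1-d)^2+\big[\tfrac{16}{25}(1-d)-d\mu\big](a'-1).$$

Here $1-d>\gamma>5/11$ and $d\mu<9/50$, which proves the claim. Therefore

$$T>\tfrac12\epsilon^2+\tfrac8{25}\gamma^2-(1-\epsilon)\gamma\epsilon.$$

If $\epsilon\ge1/5$, the right side is nonnegative because its first two terms sum to at least $\frac45\gamma\epsilon$. If $\epsilon<1/5$, then $\gamma>2/3$, and it is nonnegative because $\frac8{25}\gamma>\epsilon$. □

## B Proof of Theorem 4(b)

Take $n$ large, and set

$$L=\lfloor(\log n)^{1/10}\rfloor,\qquad\varepsilon=L^{-1/4},\qquad\ell=\lceil(\log n)^3\rceil,\qquad K=1000.$$

Distances are lattice distances and norms are Euclidean.

**Step 1: a high-probability event.** Call $s$ *faint* if $|\theta_s|\le L^{-1/10}$. The *successors* of $s$ are $s+(1,0)$, $s+(2,0)$ and $s+(1,\pm1)$. A *chain* is a sequence of $K$ faint nodes, each a successor of the previous one. Given the couplings and $X$, a node starts a chain with probability at most $CL^{-100}\le C(\log n)^{-10}$. These events are conditionally independent for nodes at pairwise distances above $4K$.

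Group the starting nodes into clusters by joining those at distance at most $\ell$. Put $j=\lceil\log n\rceil$. By passing to a maximal separated subset, any cluster with more than $C\log n$ nodes yields $j$ starting nodes that are pairwise more than $4K$ apart and are connected by steps of length at most $2\ell$. The expected number of such sets is at most $n(C\ell^2(\log n)^{-10})^j\to0$. So with high probability, every cluster has at most $C\log n$ nodes.

With high probability there is also a translate $S$ of $S_L$ such that:

1. $S$ carries Villain's signs, and the edges from $S$ to $\partial S$ are positive;
2. $\theta_t\ge L^3$ on $\partial S$, and $|\theta_s+\beta(4-d_s^S)|\le e^{-L^3}$ on $S$;
3. no chain disjoint from $S$ starts within distance $\ell$ of $S$.

To see this, center a translate in each of $n/(C\ell^2)$ disjoint boxes of side $4\ell$. Property 1 has probability at least $e^{-CL^2}$, so with high probability it holds in at least $\sqrt n$ boxes. Given the couplings and $X$, the boxes are independent. In each of them, property 2 has probability at least $e^{-CL^7}=n^{-o(1)}$. Given property 2, property 3 fails with probability at most $C\ell^2(\log n)^{-10}=o(1)$.

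The rest of the proof is deterministic, and applies to an arbitrary fixed point. Let $W_0=S$, and let $W_1,W_2,\dots$ be the clusters of nodes that start a chain disjoint from $S$. These sets are pairwise more than $\ell$ apart, and $|W_j|\le C\log n$. Let $W$ be their union. Write $\Pi$ and $\Pi_j$ for the coordinate projections onto $W$ and $W_j$.

**Step 2: the fixed point on the patch.** For $t\in\partial S$ we have $u_{t\to s}\ge L^3-C$. Each message entering $S$ is therefore $\beta/\rho+O(e^{-2L^3})$, and its edge has $|r_e|\le Ce^{-L^3}$. The messages inside $S$ form a fixed point of the patch with node potentials of size $O(e^{-L^3})$. By Proposition 7, its fields $y$, and hence its fields $u$, are $O(Le^{-L^3})$.

Define $r^\circ$ to equal $c\omega$ inside $S$, zero on edges leaving $S$, and $r$ elsewhere. Then $\|r-r^\circ\|_\infty\le e^{-L^3/2}$. The corresponding matrix $H^\circ$ has $H_L$ as a direct summand. Uniformly for $\lambda$ near $\lambda_*$,

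$$\|H(\lambda)-H^\circ(\lambda)\|\le Ce^{-L^3/2}.\tag{19}$$

**Step 3: an invertible comparison matrix.** Let $\lambda_0=R\lambda_L/|\lambda_L|$, with $\lambda_L$ from Lemma 8. Put $\widetilde H=H+i\Pi$ and $U=\{s\notin W:\Delta_s<\varepsilon\}$. For a unit vector $w$, inequality (8) gives

$$\|w_{V\setminus U}\|^2\le C\varepsilon^{-1}\|\widetilde H(\lambda_0)w\|.\tag{20}$$

By (9), each $s\in U$ is faint and has degree four. Its edges have $r_e^2\ge c^2-\varepsilon$. With $s'=s+(1,0)$, the entry $\widetilde H_{s's}(\lambda_0)$ is therefore bounded away from zero, by (4). Row $s'$ gives

$$|w_s|\le C\Big(|(\widetilde H(\lambda_0)w)_{s'}|+\sum_{t\in V\text{ a successor of }s}|w_t|\Big).$$

Apply this inequality again to each successor that lies in $U$, and continue. The set $U$ contains no chain, so the process ends within $K$ rounds and involves only nodes at bounded distance from $s$. Hence

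$$\|w_U\|\le C\big(\|\widetilde H(\lambda_0)w\|+\|w_{V\setminus U}\|\big).$$

Together with (20), this gives $\|\widetilde H(\lambda_0)w\|\ge\varepsilon/C$. Since $H$ is Lipschitz in $\lambda$ and $L^{-1/3}=o(\varepsilon)$, the inverse $\mathcal G=\widetilde H^{-1}$ is holomorphic, with norm at most $C/\varepsilon$, on the disc

$$\mathbb D=\{|\lambda-\lambda_0|\le6L^{-1/3}\}.$$

Following Combes and Thomas [19], conjugate $\widetilde H$ by $\operatorname{diag}(e^{\alpha\operatorname{dist}(\cdot,t)})$. For small $\alpha$, this changes it by $O(\alpha)$ in norm. Taking $\alpha$ to be a small multiple of $\varepsilon$ gives

$$|\mathcal G_{st}(\lambda)|\le C\varepsilon^{-1}e^{-\varepsilon\operatorname{dist}(s,t)/C}\qquad(\lambda\in\mathbb D).\tag{21}$$

**Step 4: reduction to small blocks.** On $\mathbb C^W$, define $\mathcal T=I-i\Pi\mathcal G\Pi$. Then $\det H=\det\widetilde H\,\det\mathcal T$, so it suffices to find a zero of $\det\mathcal T$ in $\mathbb D$.

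Let $\mathcal T_j$ be the diagonal block of $\mathcal T$ on $W_j$. By (21), the part of $\mathcal T$ outside these blocks has norm at most $nLe^{-\varepsilon\ell/C}$. By (19), $H^\circ+i\Pi$ is also invertible on $\mathbb D$, and $\mathcal T_0$ is within $Le^{-L^3/2}$ of

$$\mathcal T_0^\circ=I-i(H_L+iI)^{-1}=H_L(H_L+iI)^{-1}.$$

This matrix is singular at $\lambda_L$. Put $\mathcal T_j^\circ=\mathcal T_j$ for $j\ge1$, and $\mathcal T^\circ=\bigoplus_j\mathcal T_j^\circ$. Every block has norm at most $L$ on $\mathbb D$.

At $\lambda_1=(1+L^{-1/2})\lambda_0$, inequality (8) gives $\operatorname{Im}H\succeq L^{-1/2}I/C$, and likewise for $H^\circ$. The identities

$$\mathcal T_j^{-1}=I+i\Pi_j(\widetilde H-i\Pi_j)^{-1}\Pi_j,\qquad(\mathcal T_0^\circ)^{-1}=I+iH_L^{-1}$$

then show that the inverse of every block has norm at most $L$ at $\lambda_1$. Consequently,

$$\sup_{\mathbb D}|\det\mathcal T_j^\circ|\le L^{|W_j|},\qquad|\det\mathcal T_j^\circ(\lambda_1)|\ge L^{-|W_j|}.\tag{22}$$

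**Step 5: a common contour.** We use Cartan's minimum modulus estimate [20, Chapter I, Theorem 11]. Suppose that $g$ is holomorphic on $|x|\le2ea$, with $g(0)=1$ and $|g|\le\mathcal M$, and let $0<\eta\le3e/2$. Then on $|x|\le a$, outside discs whose radii sum to at most $4\eta a$,

$$\log|g(x)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\mathcal M.$$

Apply this to $\det\mathcal T_j^\circ(\lambda_1+x)/\det\mathcal T_j^\circ(\lambda_1)$ with $a=L^{-1/3}$. Take $\eta=1/100$ for $j=0$, and $\eta=1/(100n)$ for each of the at most $n$ other blocks. The exceptional discs have total diameter below $a/2$. Some circle centered at $\lambda_1$, with radius in $[a/2,a]$, therefore avoids all of them. It encloses $\lambda_L$, since $|\lambda_L-\lambda_1|=O(L^{-1/2})$.

An invertible $m\times m$ matrix $Y$ satisfies $\|Y^{-1}\|\le\|Y\|^{m-1}/|\det Y|$. On this circle, (22) and Cartan's estimate thus give

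$$\|(\mathcal T_0^\circ)^{-1}\|\le e^{CL^2\log L},\qquad\|(\mathcal T^\circ)^{-1}\|\le e^{C(\log n)^2\log L}.$$

Since $\varepsilon\ell\ge(\log n)^{2.9}$, it follows that

$$\|(\mathcal T^\circ)^{-1}(\mathcal T-\mathcal T^\circ)\|\le Le^{CL^2\log L-L^3/2}+nLe^{C(\log n)^2\log L-\varepsilon\ell/C}<1.$$

Every matrix on the segment from $\mathcal T^\circ$ to $\mathcal T$ is therefore invertible on the circle. By the argument principle, the two determinants have the same number of zeros inside it, and this number is at least one. By Lemma 1, $DF$ has an eigenvalue within $|\lambda_L-\lambda_*|+2L^{-1/3}=o(1)$ of $\lambda_*$. All bounds were uniform in the fixed point. □
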